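# A threshold at corank $n^{3/4}$ for reduced rank bounds on the quadratic integer programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a nonzero symmetric $n\times n$ matrix with zero diagonal, and let $\gamma=\max\{x^TAx:x\in\{-1,1\}^n\}$. Halikias, Jaimoukha, Malik and Gungah bound $\gamma$ by majorizing $A$ with a diagonal matrix plus a positive semidefinite matrix of reduced rank. We study the best bound of this kind, over all diagonal terms and all positive semidefinite terms of rank at most $n-k$. Its worst-case ratio to $\gamma$ is bounded if and only if $k=O(n^{3/4})$, and tends to one if $k=o(n^{3/4})$. If $k/n^{3/4}\to\infty$, there are instances on which it closes a vanishing fraction of the semidefinite relaxation gap. For $k=n^{1-o(1)}$, and in particular for rank $0.99n$, its worst-case ratio is $(1+o(1))\ln n$, as for the semidefinite relaxation itself. An example shows that the original spectral bounds can retain this ratio at every rank up to $n-2$.

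**Keywords** Quadratic integer programming · Semidefinite relaxation · Reduced rank bounds · Integrality gap

## 1 Notation

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The positive and negative spectral parts of $A$ are $A_+,A_-\succeq0$, so that $A=A_+-A_-$. The diagonal part of $A$ is $\operatorname{diag}(A)$. The matrix $\min(A,\mu)$ is obtained by lowering to $\mu$ every eigenvalue that exceeds $\mu$. For an index set $T$, the matrix $E_T$ has the unit vectors $e_i$, $i\in T$, as columns, and $A_{TU}=E_T^TAE_U$. The Euclidean and spectral norms are written $\|\cdot\|$, and for $f\in\mathbb R^N$ we put $\|f\|_N^2=\|f\|^2/N$. Expectation is denoted by $\mathbb E$. Finally, $\mathcal A_n$ is the set of nonzero real symmetric $n\times n$ matrices with zero diagonal.

## 2 Introduction

The unconstrained quadratic integer programming (QIP) problem and its semidefinite relaxation (SDR) are
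$$\gamma(A)=\max_{x\in\{-1,1\}^n}x^TAx,\qquad \bar\gamma(A)=\min\{\operatorname{tr}D: D\text{ diagonal},\ A\preceq D\}.$$
Adding a diagonal matrix to $A$ adds its trace to both values and to every bound discussed below. We therefore measure ratios on $\mathcal A_n$. For $A\in\mathcal A_n$ we have $\gamma(A)>0$, and since the form is affine in each variable,
$$y^TAy\le\gamma(A)\|y\|_\infty^2\qquad(y\in\mathbb R^n).\tag{2.1}$$

If $V\in\mathbb R^{n\times m}$ and $m$ is fixed, $\gamma(VV^T)$ can be found in polynomial time by enumerating the vertices of a zonotope [1]. Halikias et al. [7], extending [12], turn this into bounds for arbitrary $A$. Let $\bar D$ solve the SDR problem, and let $0=\mu_1<\dots<\mu_r$ be the distinct eigenvalues of $L=\bar D-A$. Up to a normalizing factor $n$, their bounds are
$$\gamma_i=\operatorname{tr}(\bar D-\mu_iI)+\gamma\big((\mu_iI-L)_+\big)=\bar\gamma(A)-\min_{x\in\{-1,1\}^n}x^T\min(L,\mu_i)\,x.\tag{2.2}$$
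They satisfy $\bar\gamma(A)=\gamma_1\ge\dots\ge\gamma_r=\gamma(A)$. Related improvements of the SDR bound appear in [5,16].

Formula (2.2) makes one particular choice of a diagonal term and a reduced rank term. To see how far any other choice could go, define
$$\beta_m(A)=\inf\{\operatorname{tr}D+\gamma(VV^T): D\text{ diagonal},\ V\in\mathbb R^{n\times m},\ A\preceq D+VV^T\}.\tag{2.3}$$
The entries of $D$ may have either sign, and the cost of finding $D$ and $V$ is ignored. Then $\bar\gamma=\beta_0\ge\beta_1\ge\dots\ge\beta_{n-1}=\gamma$. For a corank $1\le k\le n$, put
$$\rho(n,k)=\sup_{A\in\mathcal A_n}\frac{\beta_{n-k}(A)}{\gamma(A)},\qquad \theta=\frac{k}{n^{3/4}}.$$

The case of rank zero is well understood. The SDR ratio $K_n=\rho(n,n)$ is $O(\ln n)$ [6,15] and $\Omega(\ln n)$ [2,8], and Wu and Yang [18, Corollary 5.2] recently proved that $K_n=(1+o(1))\ln n$. We know of no published worst-case analysis of (2.3) at large rank. Hardness of approximation [14] gives no information when $m$ is proportional to $n$, since the enumeration then takes exponential time.

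We show that $\rho(n,k)$ is bounded exactly when $\theta$ is bounded, and that it has order $\ln n$ once $\theta/(\ln n)^{3/2}\to\infty$. For $k=n^{1-o(1)}$, even the leading constant of $K_n$ is unchanged.

Section 3 constructs instances that defeat all pairs $(D,V)$ at once. Section 4 proves that the exponent $3/4$ in this construction is optimal. The two results are combined in Sect. 5. Section 6 gives an example for the particular sequence (2.2), and Sect. 7 is a summary. Two auxiliary lemmas are proved in Appendix A.

## 3 A lower bound for all reduced rank majorants

The construction uses a sign matrix $W$ for which $Wc$ has many large entries whenever $c$ has enough weight on small coordinates. This is related to the geometry of random polytopes in [11].

**Lemma 3.1** *Let $0<\varepsilon\le1/4$. There is $C_1\ge1$ such that the following holds for all sufficiently large $\tau$, where $C_1$ and the lower bound on $\tau$ depend only on $\varepsilon$. Let $q\ge1$ be an integer, $H=C_1\tau$ and $N=\lceil100q\tau e^{\tau/2}\rceil$. For $c\in\mathbb R^q$, let $c'$ be obtained by setting to zero the entries of modulus greater than $2/H$. Then there is $W\in\{-1,1\}^{N\times q}$ such that, for all $c\in\mathbb R^q$:*

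*(a) $\frac12\|c\|^2\le\|Wc\|_N^2\le(1+\varepsilon)\|c\|^2$;*

*(b) if $\|c'\|^2\ge(1+\varepsilon)^3/\tau$, then at least $\frac14e^{-\tau/2}N$ entries of $Wc$ exceed $1+\varepsilon$.*

As in the SDR gap constructions of [2,8,18], our objective rewards the length of a vector and penalizes its distance from a subspace, here the range of $W$. The columns of $W$ would be perfect solutions. We exclude each of them by a further penalty involving its own large block of auxiliary variables. The rank restriction in (2.3) then forces the majorant to lose control of some auxiliary variables, which readmits the corresponding columns.

**Theorem 3.2** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose that the integers $1\le k\le n$ and the real number $\tau$ satisfy*
$$\tau\ge C,\qquad k\ge C\tau^{3/2}n^{3/4},\qquad k^3\ge C\tau^5e^\tau n^2.\tag{3.1}$$
*Then there is $A\in\mathcal A_n$ such that*
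$$\gamma(A)\le\frac{1+\varepsilon}{\tau},\qquad 1-\varepsilon\le\beta_{n-k}(A)\le\bar\gamma(A)\le1+\varepsilon.\tag{3.2}$$

*Proof* It suffices to take $\varepsilon\le1/4$ and prove (3.2) with $8\varepsilon$ in place of $\varepsilon$. Throughout, $C$ is large in terms of $\varepsilon$, and hence so is $\tau$.

*The instance.* Let $H=C_1\tau$ and set
$$q=\Big\lceil\Big(\frac{16H\sqrt\tau\,n}{\varepsilon k}\Big)^2\Big\rceil,\qquad \Lambda=\frac{4e^{\tau/2}}{\varepsilon^2},\qquad s=\Big\lceil\frac{(\Lambda+10)\tau}{\varepsilon}\Big\rceil .$$
Take $N$ and $W$ from Lemma 3.1. With constants depending only on $\varepsilon$, we have $q=O(\tau^3n^2/k^2)$ and $Ns=O(q\tau^2e^\tau)$. Thus (3.1) gives
$$q\le\sqrt n,\qquad Ns+N+q\le k/2.\tag{3.3}$$
Partition the $n$ indices into blocks $\mathcal I_1,\dots,\mathcal I_N$ of size $s$ and auxiliary blocks $\mathcal J_1,\dots,\mathcal J_q$ whose sizes are as equal as possible. By (3.3), $n/(4q)\le|\mathcal J_a|\le2n/q$.

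For $x\in\mathbb R^n$, let $f\in\mathbb R^N$ and $g\in\mathbb R^q$ list the averages of $x$ over the blocks $\mathcal I_j$ and $\mathcal J_a$, respectively. Let $c=(W^TW)^{-1}W^Tf$. Then $Wc$ is the orthogonal projection of $f$ onto the range of $W$, and $\|c\|^2\le2\|f\|_N^2$. Define symmetric matrices $Q$ and $A$ by
$$x^TQx=\|f\|_N^2-\Lambda\|f-Wc\|_N^2-5\|c-g/H\|^2,\qquad A=Q-\operatorname{diag}(Q).\tag{3.4}$$
The rank of $Q$ is at most $N+q$.

Write $Q=Q_0-Q_1$, where $x^TQ_0x=\|f\|_N^2$. Both matrices are positive semidefinite. The trace of a form is its mean over uniformly random sign vectors, for which $f$ and $g$ are independent and centred. Hence
$$\operatorname{tr}Q_0=\frac1s,\qquad \operatorname{tr}Q_1\le\frac{\Lambda+10}{s}+\frac5{H^2}\sum_a\frac1{|\mathcal J_a|}\le\frac\varepsilon\tau+\frac{20q^2}{H^2n}\le\frac{2\varepsilon}\tau.\tag{3.5}$$
Also $\|f\|_N^2$ is at most the mean of $x_i^2$ over $\bigcup_j\mathcal I_j$, so $\bar\gamma(Q)\le1$. Therefore $\bar\gamma(A)=\bar\gamma(Q)-\operatorname{tr}Q\le1+2\varepsilon/\tau$.

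*The value of the QIP problem.* Let $x$ be a sign vector, so that $\|f\|_\infty,\|g\|_\infty\le1$. If $|c_a|>2/H$, then $|c_a-g_a/H|\ge|c_a|/2$. It follows that $\|c-c'\|^2\le4\|c-g/H\|^2$. By Lemma 3.1(a),
$$x^TQx\le\|Wc\|_N^2-5\|c-g/H\|^2\le(1+\varepsilon)\|c'\|^2 .$$
This is at most $(1+\varepsilon)^4/\tau$ unless Lemma 3.1(b) applies. In that case $\|f-Wc\|_N^2\ge\varepsilon^2e^{-\tau/2}/4=1/\Lambda$, and (3.4) gives $x^TQx\le0$. Using (3.5), we obtain
$$\gamma(A)\le\frac{(1+\varepsilon)^4+2\varepsilon}\tau\le\frac{1+8\varepsilon}\tau .$$

*Use of the rank restriction.* Let $(D,V)$ be feasible in (2.3) with $m=n-k$. Put $D'=D+\operatorname{diag}(Q)$ and $M=D'+VV^T$. Then $M\succeq Q$, and the bound given by $(D,V)$ equals $\gamma(M)-\operatorname{tr}Q$.

On $\ker V^T\cap\ker Q$, which has dimension at least $k-N-q$, the form $v^TD'v$ is nonnegative. This subspace therefore meets the span of $\{e_i:D'_{ii}<0\}$ only in zero. So $D'$ has at least $k-N-q$ nonnegative diagonal entries. By (3.3), the set
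$$T=\{i\in\mathcal J_1\cup\dots\cup\mathcal J_q: D'_{ii}\ge0\}$$
has at least $k/2$ elements. Let $\chi_a$ be the indicator vector of $T\cap\mathcal J_a$, and let $\phi_a=|T\cap\mathcal J_a|/|\mathcal J_a|$. Then
$$\chi_a^TM\chi_a\ge0,\qquad\sum_a\phi_a\ge\frac{qk}{4n}.\tag{3.6}$$
There is a set $S\subseteq\{1,\dots,q\}$, of some size $\ell\ge1$, such that
$$\sqrt\ell\,\phi_a\ge\frac{\sqrt q\,k}{8n}\ge\frac{2H\sqrt\tau}{\varepsilon}\qquad(a\in S).\tag{3.7}$$
Otherwise the $\ell$th largest $\phi_a$ would be less than $\sqrt q\,k/(8n\sqrt\ell)$ for every $\ell$. Since $\sum_{\ell\le q}\ell^{-1/2}\le2\sqrt q$, this would contradict (3.6).

*A bounded noise vector.* Let $\sigma\in\mathbb R^q$ have independent uniform signs on $S$ and zeros elsewhere. Put $u=W\sigma/\sqrt{2\tau\ell}$ and $\tilde u=\operatorname{clip}(u)$, where $\operatorname{clip}$ projects each entry onto $[-1,1]$. Hoeffding's inequality gives $\Pr(|u_j|>t)\le2e^{-\tau t^2}$, and so
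$$\mathbb E\,u_j^2=\frac1{2\tau},\qquad\mathbb E(u_j-\tilde u_j)^2\le\int_0^\infty4te^{-\tau(1+t)^2}dt\le\frac{2e^{-\tau}}\tau.\tag{3.8}$$
For each $j$, the variables $W_{ja}\sigma_a$, $a\in S$, are independent uniform signs. Writing $\zeta=\ell^{-1/2}\sum_a\sigma_a$, we get by symmetry
$$\mathbb E[\sigma_a\tilde u]=\alpha We_a\quad(a\in S),\qquad\alpha=\ell^{-1/2}\,\mathbb E\big[\zeta\operatorname{clip}(\zeta/\sqrt{2\tau})\big].\tag{3.9}$$
By (3.8) and the Cauchy–Schwarz inequality, the last expectation differs from $1/\sqrt{2\tau}$ by at most $\sqrt{2e^{-\tau}/\tau}$. Hence
$$\frac1{2\sqrt{\tau\ell}}\le\alpha\le\frac1{\sqrt\ell}.\tag{3.10}$$

*Two random vectors.* For $a\in S$ set
$$h_a=\frac H{\phi_a},\qquad b_a=\frac{(1-\varepsilon)h_a}{\varepsilon\alpha\ell}.$$
By (3.7) and (3.10), $0<b_a\le1$. For $v\in\mathbb R^N$, let $\iota(v)\in\mathbb R^n$ equal $v_j$ on $\mathcal I_j$ and zero on the auxiliary blocks. Define random vectors $z,w\in\mathbb R^n$ as follows.

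1. With probability $1-\varepsilon$, choose $a\in S$ uniformly and set $z=\iota(We_a)$ and $w=z+h_a\chi_a$.
2. With probability $\varepsilon$, draw $\sigma$ and set $w=\iota(\tilde u)$ and $z=w+\sum_{a\in S}b_a\sigma_a\chi_a$.

The vector $z$ always lies in $[-1,1]^n$, although $w$ need not. By (3.9) and the identity $\varepsilon\alpha b_a=(1-\varepsilon)h_a/\ell$, the mixed terms in $\mathbb E[zz^T-ww^T]$ cancel. What remains is
$$\mathbb E[zz^T-ww^T]=\sum_{a\in S}\Big(\varepsilon b_a^2-\frac{(1-\varepsilon)h_a^2}\ell\Big)\chi_a\chi_a^T .$$
The coefficients are nonnegative because $\varepsilon\alpha^2\ell\le1-\varepsilon$. From (3.6) and $M\succeq Q$ we conclude that
$$\mathbb E\,z^TMz\ge\mathbb E\,w^TMw\ge\mathbb E\,w^TQw.\tag{3.11}$$

In case 1, the vector $w$ has $f=We_a$, $c=e_a$ and $g=He_a$, so $w^TQw=1$. In case 2 it has $f=\tilde u$ and $g=0$. Since $u$ lies in the range of $W$,
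$$w^TQw\ge-\Lambda\|\tilde u-u\|_N^2-10\|u\|_N^2 .$$
By (3.8), the right side has mean at least $-2\Lambda e^{-\tau}/\tau-5/\tau\ge-1$. Thus $\mathbb E\,w^TQw\ge1-2\varepsilon$.

Finally, round $z$ to independent signs with means $z_i$. Since $M_{ii}\ge Q_{ii}$,
$$\gamma(M)\ge z^TMz+\sum_iQ_{ii}(1-z_i^2)\ge z^TMz+\operatorname{tr}Q-\operatorname{tr}Q_0 .$$
Taking expectations and using (3.5) and (3.11) gives $\gamma(M)-\operatorname{tr}Q\ge1-3\varepsilon$. The pair $(D,V)$ was arbitrary, so $\beta_{n-k}(A)\ge1-3\varepsilon$. In particular, $A\ne0$. □

For fixed $\tau$ and $\varepsilon$, the exponent arises from two competing requirements. The trace estimate (3.5) needs $q=O(\sqrt n)$, while (3.7) needs $q$ to be at least of order $(n/k)^2$.

## 4 Accurate majorants of corank $O(n^{3/4})$

We now show that no other construction can lower the exponent.

**Theorem 4.1** *There is an absolute constant $C$ such that, for all $A\in\mathcal A_n$ and $1\le k\le n$,*
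$$\beta_{n-k}(A)\le(1+C\theta)^2\gamma(A).$$

Two lemmas are needed. The first reduces the task to controlling a single principal submatrix.

**Lemma 4.2** *Let $|T|=k<n$, and let $P\succeq0$ have $P_{TT}\succ0$. If a diagonal matrix $\Delta$ satisfies $A_{TT}\preceq\Delta\preceq(A+P)_{TT}$, then $\beta_{n-k}(A)\le\gamma(A+P)$.*

*Proof* Put
$$M=A+PE_TP_{TT}^{-1}(\Delta-A_{TT})P_{TT}^{-1}E_T^TP.$$
Then $M_{TT}=\Delta$. Since $0\preceq\Delta-A_{TT}\preceq P_{TT}$ and $PE_TP_{TT}^{-1}E_T^TP\preceq P$, we also have $A\preceq M\preceq A+P$. Let $U$ be the complement of $T$, and for large $t$ define
$$D_t=\begin{bmatrix}-tI&0\\0&\Delta\end{bmatrix},\qquad B_t=\begin{bmatrix}M_{UU}+tI&M_{UT}\\M_{TU}&M_{TU}(M_{UU}+tI)^{-1}M_{UT}\end{bmatrix}.$$
The matrix $B_t$ is positive semidefinite of rank $n-k$. Moreover $D_t+B_t\succeq M$, and $D_t+B_t\to M$ as $t\to\infty$. Hence $\beta_{n-k}(A)\le\gamma(M)\le\gamma(A+P)$. □

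The second lemma finds $k$ variables whose movements can be imitated by small movements of many variables. It uses the following theorem of Marcus, Spielman and Srivastava [13, Corollary 1.5]. If $\sum_ju_ju_j^T=I$ and $\|u_j\|^2\le\delta$ for all $j$, then for each positive integer $p$ the indices can be partitioned into $p$ classes, each satisfying $\|\sum u_ju_j^T\|\le(p^{-1/2}+\delta^{1/2})^2$. Adjoining short vectors extends this to the case $\sum_ju_ju_j^T\preceq I$.

**Lemma 4.3** *Let $R\succeq0$ be an $n\times n$ matrix of trace $\nu>0$, and let $1\le k\le n/2$. Let $\mathcal G$ be a set of at least $n/2$ indices, each with $R_{jj}\le4\nu/n$. Then there are $T\subseteq\mathcal G$ of size $k$ and $F\in\mathbb R^{n\times k}$ such that, for all $\xi\in\mathbb R^k$,*
$$\|F\xi\|_\infty\le\frac{8\theta}{\sqrt k}\|\xi\|,\qquad\|R^{1/2}(E_T-F)\xi\|^2\le\frac{16\nu(\theta+\theta^2)}k\|\xi\|^2.\tag{4.1}$$

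*Proof* Let $d=\min(k,\sqrt n)$ and $\lambda=\nu/d$. For $j\in\mathcal G$ define
$$v_j=R^{1/2}e_j,\qquad G=\lambda I+\sum_{i\in\mathcal G}v_iv_i^T,\qquad u_j=G^{-1/2}v_j .$$
Then $\sum_ju_ju_j^T\preceq I$ and $\|u_j\|^2\le4d/n\le4k/n$. Apply the partition theorem with $p=\lfloor n/(2k)\rfloor\ge n/(4k)$. Some class contains a set $T$ of $k$ indices from $\mathcal G$, and $\|\sum_{i\in T}u_iu_i^T\|\le16k/n$.

Given $\xi$, put $b=\sum_{i\in T}\xi_iu_i$, so that $\|b\|^2\le16k\|\xi\|^2/n$. Define $F$ by ridge regression: $(F\xi)_j=u_j^Tb$ for $j\in\mathcal G$, and $(F\xi)_j=0$ otherwise. Then $\|F\xi\|_\infty\le8\sqrt{dk}\,\|\xi\|/n$, which gives the first inequality. Next,
$$R^{1/2}(E_T-F)\xi=G^{1/2}b-(G-\lambda I)G^{-1/2}b=\lambda G^{-1/2}b .$$
The squared norm of this vector is at most $\lambda\|b\|^2\le16\nu k\|\xi\|^2/(dn)$. The second inequality follows because $k^2/(dn)=\max(k/n,\theta^2)\le\theta+\theta^2$. □

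*Proof of Theorem 4.1* Write $\gamma=\gamma(A)$ and $\bar\gamma=\bar\gamma(A)$. Since $K_n=O(\ln n)$, there is an absolute constant $C'$ with $\bar\gamma\le C'n^{1/4}\gamma$. If $k>n/2$, then $\beta_{n-k}(A)\le\bar\gamma\le2C'\theta\gamma$, which suffices. Assume therefore that $k\le n/2$.

Let $R=A_-$. By Lemma A.1, its trace satisfies $0<\nu\le2\gamma$. The SDR minimizer $\bar D$ has nonnegative entries. By Markov's inequality, at least $n/2$ indices satisfy both $R_{jj}\le4\nu/n$ and $\bar D_{jj}\le4\bar\gamma/n$. Apply Lemma 4.3 to these indices to obtain $T$ and $F$, and set
$$\kappa=8\theta,\qquad\delta_1=\frac{\kappa(1+\kappa)\gamma}k,\qquad\delta_2=\frac{32(\theta+\theta^2)\gamma}k .$$
By (2.1) and (4.1), $F^TAF\preceq(\kappa^2\gamma/k)I\prec\delta_1I$. Hence
$$P_1=AF(\delta_1I-F^TAF)^{-1}F^TA\succeq0 .$$
Completing the square shows that, for every $x\in\mathbb R^n$,
$$x^T(A+P_1)x=\max_{\xi\in\mathbb R^k}\big\{(x+F\xi)^TA(x+F\xi)-\delta_1\|\xi\|^2\big\}.\tag{4.2}$$

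We use (4.2) twice. First let $x$ be a sign vector. By (2.1), (4.1) and the Cauchy–Schwarz inequality,
$$(x+F\xi)^TA(x+F\xi)\le\gamma\Big(1+\frac{\kappa\|\xi\|}{\sqrt k}\Big)^2\le\gamma(1+\kappa)\Big(1+\frac{\kappa\|\xi\|^2}k\Big).$$
Thus $\gamma(A+P_1)\le(1+\kappa)\gamma$.

Next let $x=E_T\eta$, and take $\xi=-\eta$ in (4.2). Since $A\succeq-R$, the second inequality in (4.1) gives
$$(A+P_1)_{TT}\succeq-(\delta_1+\delta_2)I .$$

Now put $P=P_1+E_T\big((\delta_1+\delta_2)I+\bar D_{TT}\big)E_T^T$. Then $P_{TT}\succ0$ and $A_{TT}\preceq\bar D_{TT}\preceq(A+P)_{TT}$. Since $P-P_1$ is diagonal, Lemma 4.2 yields
$$\begin{aligned}\beta_{n-k}(A)&\le(1+\kappa)\gamma+k(\delta_1+\delta_2)+4k\bar\gamma/n\\&\le\big[(1+8\theta)^2+32(\theta+\theta^2)+4C'\theta\big]\gamma,\end{aligned}$$
as required. □

Theorem 4.1 concerns the existence of accurate majorants. Their rank is far too large for efficient zonotope enumeration.

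## 5 Comparison with the semidefinite relaxation

The two theorems locate the corank at which (2.3) stops improving on the SDR bound in the worst case.

**Corollary 5.1** *Let $n\to\infty$, with $1\le k=k(n)\le n$ and $\theta=k/n^{3/4}$.*

1. *The ratio $\rho(n,k)$ is bounded if and only if $\theta$ is bounded. If $\theta\to0$, then $\rho(n,k)\to1$.*
2. *If $\theta\to\infty$, there are $A_n\in\mathcal A_n$ with $\beta_{n-k}(A_n)=(1-o(1))\bar\gamma(A_n)$ and $\bar\gamma(A_n)/\gamma(A_n)\to\infty$.*
3. *If $\theta/(\ln n)^{3/2}\to\infty$, these matrices can be chosen so that*
$$\frac{\beta_{n-k}(A_n)}{\gamma(A_n)}\ge(1-o(1))\ln\frac{k^3}{n^2}\ge\Big(\frac14-o(1)\Big)\ln n .$$
4. *If $k=n^{1-o(1)}$, then $\rho(n,k)=(1+o(1))\ln n$.*

*Proof* Note that $k^3/n^2=\theta^3n^{1/4}$. Suppose that $\theta\to\infty$. For fixed $\varepsilon$ and fixed $\tau\ge C$, conditions (3.1) hold for all large $n$. Letting $\varepsilon\to0$ and $\tau\to\infty$ sufficiently slowly proves part 2. The same argument along a subsequence shows that $\rho(n,k)$ is unbounded whenever $\theta$ is unbounded. The rest of part 1 follows from Theorem 4.1.

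Under the hypothesis of part 3, the choice $\tau=(1-\varepsilon)\ln(k^3/n^2)\le\ln n$ satisfies (3.1) for all large $n$. We again let $\varepsilon\to0$ slowly. Part 4 follows from part 3 and $\rho(n,k)\le K_n=(1+o(1))\ln n$ [18]. □

Since $\beta_m$ is non-increasing in $m$, the same matrices $A_n$ defeat every smaller rank, including all ranks for which enumeration is practical.

## 6 Example

Theorem 4.1 fails if $D$ and $V$ must be chosen as in (2.2). We construct $A\in\mathcal A_n$ for which $\mu_r$ is a simple eigenvalue and
$$\gamma_{r-1}\ge(1-o(1))\gamma_1,\qquad\gamma_r\le\frac{1+o(1)}{\ln n}\,\gamma_1.\tag{6.1}$$
Thus every bound in the sequence with rank at most $n-2$ is asymptotic to the SDR bound.

Let $\ell=\lceil(\ln n)^6\rceil$ and $t=\ell^{-1/3}$. By Corollary 5.1, there is a zero-diagonal matrix of order $\lfloor(n-2)/\ell\rfloor$ with SDR value $1/\ell$ and SDR ratio $(1+o(1))\ln n$. Let $A_0$ be the direct sum of $\ell$ copies of it, padded with zeros to order $n-2$. Then $\bar\gamma(A_0)=1$ and $\gamma(A_0)=(1+o(1))/\ln n$.

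Let $L_0=\bar D_0-A_0$, where $\bar D_0$ solves the SDR problem for $A_0$. Each nonzero diagonal block of $L_0$ is positive semidefinite with trace $1/\ell$, so $\|L_0\|\le t^3$. By semidefinite duality, there is $X_0\succeq0$ with unit diagonal and $L_0X_0=0$.

Let $y$ be an optimal sign vector for $A_0$. For large $n$ we have $y^TL_0y=1-\gamma(A_0)\in(0,1)$. Put
$$c=\frac{L_0y}{\sqrt{y^TL_0y}},\qquad L_1=L_0-cc^T .$$
Then $0\preceq L_1\preceq L_0$, $L_1y=0$ and $0<c^Ty\le1$. Add two variables by setting
$$b=\begin{bmatrix}c\\t\\t\end{bmatrix},\qquad L=\begin{bmatrix}L_1&0\\0&0\end{bmatrix}+bb^T,\qquad A=\operatorname{diag}(L)-L .$$

We first identify the SDR solution. Let $X$ be the direct sum of $X_0$ and $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, so that $LX=0$. Every diagonal $D\succeq A$ satisfies
$$\operatorname{tr}D-\operatorname{tr}L=\operatorname{tr}((D-A)X)\ge0.$$
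Equality forces $(D-A)X=0$, hence $(D-\operatorname{diag}(L))X=0$, and hence $D=\operatorname{diag}(L)$. So $L$ is the matrix used in (2.2), and $\gamma_1=1+2t^2$.

Since $\|b\|^2\ge2t^2>t^3\ge\|L_1\|$, eigenvalue interlacing shows that $\mu_r$ is simple and $\mu_{r-1}\le t^3$. Take $x=(y,1,-1)$ and $v=\frac{c^Ty}{2t}(0,1,1)$. Then $L(x-v)=0$, and so
$$\gamma_1-\gamma_{r-1}\le x^T\min(L,\mu_{r-1})x=v^T\min(L,\mu_{r-1})v\le t^3\|v\|^2\le t/2 .$$

Finally, let $x$ be any sign vector, and let $x'$ consist of its first $n-2$ entries. The triangle inequality gives
$$\sqrt{x^TLx}\ge\sqrt{x'^TL_0x'}-2t\ge\sqrt{1-\gamma(A_0)}-2t .$$
Therefore $\gamma_r\le\gamma(A_0)+4t+2t^2$. As $t\le(\ln n)^{-2}$, this proves (6.1).

## 7 Summary

For zero-diagonal QIP problems, and bounds obtained from a diagonal matrix plus a positive semidefinite matrix of rank at most $n-k$, we have proved the following.

1. The best such bound is within a constant factor of the optimum on all instances if and only if $k=O(n^{3/4})$. The factor tends to one for $k=o(n^{3/4})$.
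2. If $k/n^{3/4}\to\infty$, there are instances on which all such bounds close a vanishing fraction of the SDR gap.
3. For $k=n^{1-o(1)}$, the worst-case ratio is $(1+o(1))\ln n$, as for the SDR bound.
4. The spectral sequence of [7] can retain this ratio until its last step, at rank $n-1$.

We have not determined the order of $\rho(n,k)$ when $\theta\to\infty$ with $\theta=O((\ln n)^{3/2})$, nor its leading constant when $k=n^a$ with $3/4<a<1$.

## Appendix A

*Proof of Lemma 3.1* Choose the rows of $W$ independently and uniformly from $\{-1,1\}^q$. By [17, Theorem 4.6.1], with probability at least $1-2e^{-4}$ all singular values of $W$ lie within $C_0(\sqrt q+2)$ of $\sqrt N$, where $C_0$ is absolute. For large $\tau$ this gives (a).

For (b) we use Kolmogorov's lower exponential inequality [10, Lemma 8.1]. It provides $K>0$ and $0<\eta\le1$, depending only on $\varepsilon$, with the following property. Let $Y$ be a finite sum of independent centred variables bounded in modulus by $a$, and let $\mathbb EY^2=b^2$. Then
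$$\Pr(Y>t)\ge\exp\Big(-\frac{(1+\varepsilon)t^2}{2b^2}\Big)\qquad\text{whenever }t\ge Kb\text{ and }ta\le\eta b^2 .$$
Take $C_1=2/\eta$, $a=2/H$, $b^2=(1+\varepsilon)^3/\tau$ and $t=1+\varepsilon$. Both conditions hold for large $\tau$.

Let $\omega$ be a uniform sign vector, and suppose that $\|c'\|\ge b$. Scaling $c'$ down to norm $b$ shows that $\Pr(\omega^Tc'>1+\varepsilon)\ge e^{-\tau/2}$. The variable $\omega^T(c-c')$ is symmetric and independent of $\omega^Tc'$. Hence
$$\Pr(\omega^Tc>1+\varepsilon)\ge p:=\tfrac12e^{-\tau/2}.\tag{A.1}$$

For an open half-space of $\mathbb R^q$, let $\pi$ be the probability that it contains $\omega$, and let $\hat\pi$ be the fraction of rows of $W$ that it contains. Half-spaces have Vapnik–Chervonenkis dimension $q+1$. By the relative deviation inequality [3] and Sauer's lemma, the probability that some half-space has $\pi-\hat\pi>\delta\sqrt\pi$ is at most
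$$4\Big(\frac{2eN}{q+1}\Big)^{q+1}e^{-N\delta^2/4}.$$
For $\delta=\sqrt p/2$ and large $\tau$, this is at most $4e^{2q\tau}e^{-3q\tau}<1/2$. Outside this event, every half-space with $\pi\ge p$ has $\hat\pi\ge p/2$. Together with (A.1), this gives (b). So (a) and (b) hold simultaneously with positive probability. □

The remaining lemma is a weighted form of the inequality between graph energy and cut surplus in [4]. We include a proof by Krivine's method [9].

**Lemma A.1** *Every $A\in\mathcal A_n$ satisfies $0<\operatorname{tr}A_-=\operatorname{tr}A_+\le2\gamma(A)$.*

*Proof* The two traces are equal and positive because $A\ne0$ and $\operatorname{tr}A=0$. Let $\Pi$ be the orthogonal projector onto the range of $A_+$, and let $\Pi_0=\Pi-\operatorname{diag}(\Pi)$. Then $\|\Pi_0\|\le1$.

Put $a=\ln(1+\sqrt2)$. The spectral norm is submultiplicative for entrywise products, so the matrix $Y$ with entries $\sin(a(\Pi_0)_{ij})$ has norm at most $\sinh a=1$. Thus $I+Y$ is the correlation matrix of a centred Gaussian vector. Its sign vector $x$ satisfies $\mathbb E\,x_ix_j=\frac2\pi\arcsin Y_{ij}=\frac{2a}\pi\Pi_{ij}$ for $i\ne j$. Therefore
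$$\gamma(A)\ge\mathbb E\,x^TAx=\frac{2a}\pi\operatorname{tr}(A\Pi)\ge\frac12\operatorname{tr}A_+ .\qquad\square$$
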